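# An approximation scheme for K-adaptability in two-stage stochastic optimization with log-concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In K-adaptable stochastic optimization, $K$ second-stage policies are chosen together with the first-stage decision, and the best feasible one is applied once the data are known. For finite scenario sets this problem is NP-hard to approximate within any factor, already for $K=3$. We show that it has a randomized approximation scheme when the $n$ cost coefficients are log-concave, with arbitrary correlations. The model may contain a fixed number of regimes, each with its own constraints and cost distribution. The feasible sets are accessed through an oracle for a partition induced problem with $K$ blocks.

For fixed $K$, $\varepsilon$ and $\delta$, polynomially many oracle calls give a solution whose excess cost is at most $\varepsilon$ times the gap between the optimum and the wait-and-see value, plus $\delta$ times the largest standard deviation of a cost difference. For nonnegative costs we obtain a $(1+\varepsilon)$-approximation, which with one regime takes $n^{O(K\varepsilon^{-2}\log^2(2K/\varepsilon))}$ calls. For $K\ge2$, small $\varepsilon$ and large $n$, we prove that $n^{\Omega(K\varepsilon^{-2})}$ calls are necessary, even if the oracle solves extensive formulations of any size.

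**Key Words:** Two-stage stochastic programming, K-adaptability, Approximation scheme, Log-concave distributions, Oracle complexity.

## 1 Introduction

Many planning problems require a decision before the data are known and allow a correction afterwards. Two-stage stochastic programming (Birge and Louveaux 1997) permits a different correction for every outcome. This is unrealistic when each plan must be approved or rehearsed in advance. The K-adaptability approach therefore limits the second stage to $K$ prepared policies.

Donnini, De Santis and Kurtz recently introduced this approach for stochastic programs with first-stage variables. They describe the uncertainty by a finite list of scenarios, bound the loss against full adaptability, and solve the problem by branching over partitions of the list. Their method reaches its time limit on some instances with 15 or 20 scenarios, and they ask for fast primal methods and for ways to handle many scenarios. For arbitrary lists, efficient methods with a multiplicative guarantee are ruled out by NP-hardness (Example 1). However, such lists are usually samples from a continuous distribution, and this hardness result says nothing about the distribution itself.

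In this work we show that the problem can be approximated for every log-concave cost distribution. This class contains Gaussian distributions, uniform distributions on convex sets and products of exponential distributions. Our method perturbs the mean cost vector by Gaussian noise that is much smaller than the true noise, solves one partition induced problem with the perturbed vectors, and repeats.

Two facts explain why this works. First, a solver can exploit small noise only by a small fraction of what a clairvoyant gains from the true noise. Hence a query is useful whenever it lies in a certain shrunken convex set. Second, a Gaussian query hits this unknown set with inverse polynomial probability. The second fact relies on recent results in convex geometry.

**Contributions**

Let $\mathrm{opt}(K)$ be the optimal value, $\mathrm{ws}$ the wait-and-see value, and $\sigma$ the largest standard deviation of the cost difference of two policies. We assume that the means and covariances of the costs are known and that samples can be drawn.

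- For $\ell$ regimes with log-concave costs in $\mathbb R^n$, we compute $K$ policies and a first-stage decision of value at most $\mathrm{opt}(K)+\varepsilon(\mathrm{opt}(K)-\mathrm{ws})+\delta\sigma$. This takes $n^{O(K\ell\varepsilon^{-2}\log^2(2K/\delta))}$ oracle calls. For Gaussian costs the number of calls does not depend on $n$ (Theorem 1).
- For nonnegative log-concave costs and fixed $K$ and $\ell$, we obtain a $(1+\varepsilon)$-approximation with polynomially many calls (Theorem 2). In particular, the K-adaptable shortest path, spanning tree and matching problems with such costs have polynomial-time randomized approximation schemes for fixed $K$.
- With one regime and no first stage, the guarantee of Theorem 1 can be met by $O(K\log(2K/\delta))$ policies using quasi-polynomially many calls in $n$ and $K$. For Gaussian costs, $(2K/\delta)^{O(\varepsilon^{-2})}$ calls suffice (Theorem 3).
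- For one regime, the exponent in Theorem 2 is optimal up to a factor $\log^2(2K/\varepsilon)$ (Theorem 4). Moreover, $\mathrm{ws}$ cannot be replaced by the fully adaptive two-stage value without exponentially many calls (Theorem 5).

**Outline** Section 2 defines the problem and the oracle. Section 3 proves the two facts above. Section 4 presents the method and its guarantees, and Section 5 gives the lower bounds. Section 6 concludes.

### 1.1 Related Literature

K-adaptability originates in robust optimization (Bertsimas and Caramanis 2010, Hanasusanto et al. 2015, Subramanyam et al. 2020), where Kurtz (2024) gives approximation guarantees. For discrete distributions without a first stage, Buchheim and Pruente (2019) and Malaguti et al. (2022) give hardness results and exact methods. The problem is also known as a segmentation problem (Kleinberg et al. 2004). Rezaei et al. (2026) prove convergence rates for policies defined on polyhedral partitions, with an exponent that deteriorates with the dimension.

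The closest results for implicitly given distributions are the following. Bergman et al. (2023) treat $K=2$ with Gaussian costs. They prove NP-hardness and give an exact cutting-plane method. Drygala et al. (2025) give a constant-factor approximation for maximization over matroids with independent Bernoulli weights and any $K$; our results do not cover such weights. Mehta et al. (2020) give an approximation scheme for choosing $K$ members of an explicit list of independent random variables. To our knowledge, no approximation scheme was known for general feasible sets with correlated costs, with or without a first stage.

We borrow several ideas. Guessing the centers of the optimal clusters is standard for $k$-means (Kumar et al. 2010). The Gaussian shift in Proposition 2 is the device behind the dual Sudakov inequality (Ledoux and Talagrand 1991). Related work of De et al. (2024) approximates Gaussian suprema by finitely many shifted terms. Our lower bounds hide a random point from an oracle, as Brieden et al. (2001) do for the diameter of a convex body. The geometric results we use are stated in Section 2.3.

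## 2 Preliminaries

### 2.1 Problem Definitions

Let $S=\{1,\dots,\ell\}$ be a set of *regimes*, where regime $s$ has probability $p_s>0$. For a first-stage decision $x\in X$, the feasible second-stage set in regime $s$ is $Y_s(x)\subseteq Y$. The total cost is

$$h(x,y,\xi)=f(x)+\xi^\top\phi(y),$$

where $f:X\to\mathbb R$ and $\phi:Y\to\mathbb R^n$ are bounded and otherwise arbitrary. Integrality constraints and nonlinear objectives with random coefficients are thus allowed.

In regime $s$ the vector $\xi$ has a log-concave distribution $\mathbb P_s$ with support $\Xi_s$, which may be lower-dimensional. We write

$$\xi=\mu_s+A_sW_s,$$

where $A_s\in\mathbb R^{n\times d_s}$ has full column rank and $W_s$ is log-concave and *isotropic*, that is, it has mean zero and identity covariance. Put $d=\max\{2,d_1,\dots,d_\ell\}$. The model of Donnini et al., with objectives $g_1,\dots,g_\ell$, is the case $\phi=(g_1,\dots,g_\ell)$ in which $\mathbb P_s$ is the point mass at the $s$-th unit vector.

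A solution $z=(x,y^1,\dots,y^K)\in X\times Y^K$ is *feasible* if each $Y_s(x)$ contains some $y^j$. Its value is

$$\mathrm{val}(z)=\sum_{s\in S}p_s\,\mathbb E_s\min\{h(x,y^j,\xi):y^j\in Y_s(x)\}.$$

We denote the optimal value by $\mathrm{opt}(K)$, and the value of the fully adaptive two-stage problem by $\mathrm{opt}(\infty)$. We assume that a feasible solution exists and that all minima over nonempty sets are attained. The wait-and-see value is

$$\mathrm{ws}=\sum_{s\in S}p_s\,\mathbb E_s v_s(\xi),\qquad v_s(\xi)=\min\{h(x,y,\xi):x\in X,\ y\in Y_s(x)\}.$$

Each $v_s$ is finite, concave and Lipschitz continuous. We have $\mathrm{ws}\le\mathrm{opt}(\infty)\le\mathrm{opt}(K)$, and $\mathrm{ws}=\mathrm{opt}(\infty)$ if there is no first stage. Finally, let

$$\sigma^2=\max_{s\in S}\ \sup_{y,y'\in Y}\operatorname{Var}_s\big(\xi^\top(\phi(y)-\phi(y'))\big).$$

We say that *costs are nonnegative* if $h(x,y,\xi)\ge0$ for all $s\in S$, $x\in X$, $y\in Y_s(x)$ and $\xi\in\Xi_s$.

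Our algorithms know $p_s$, $\mu_s$ and $A_s$. They can sample from $\mathbb P_s$ and from Gaussian distributions, evaluate $f$ and $\phi$, and test whether $y\in Y_s(x)$. We count real arithmetic operations.

### 2.2 Partition-Based Reformulation

Let $R_1,\dots,R_K$ be subsets of $S$ whose union is $S$, and let $c_1,\dots,c_K\in\mathbb R^n$. The *oracle* solves

$$\min\Big\{f(x)+\sum_{j=1}^Kc_j^\top\phi(y^j)\ :\ x\in X,\ y^j\in Y,\ y^j\in Y_s(x)\ \ \forall s\in R_j,\ \forall j\Big\}\tag{1}$$

or reports infeasibility. This is the partition induced problem of Donnini et al., except that the blocks may overlap. For $\ell=1$ it is an extensive formulation with at most $K$ scenarios. If moreover there is no first stage, it splits into deterministic problems.

**Definition 1.** An *assignment* for a feasible solution $z^*$ consists, for each $s$, of a Borel partition $(P_{s1},\dots,P_{sK})$ of $\mathbb R^n$ with $P_{sj}=\emptyset$ unless $y^{*j}\in Y_s(x^*)$. We put

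$$\pi_{sj}=\mathbb P_s(P_{sj}),\qquad J=\{(s,j):\pi_{sj}>0\},\qquad m_{sj}=\mathbb E_s[\xi\mid P_{sj}]\quad((s,j)\in J).$$

The assignment is *$\beta$-balanced* if $\pi_{sj}\ge\beta$ for all $(s,j)\in J$.

An assignment defines the function

$$\Phi(z)=\sum_{(s,j)\in J}p_s\pi_{sj}\,h(x,y^j,m_{sj}).$$

Suppose that $y^j\in Y_s(x)$ for all $(s,j)\in J$. Then $\Phi(z)$ is the expected cost of applying $y^j$ on $P_{sj}$, so

$$\mathrm{val}(z)\le\Phi(z).\tag{2}$$

### 2.3 Log-Concave Distributions

Log-concavity is preserved by affine maps and by conditioning on convex sets. Below, $G$ is a standard Gaussian vector, $W$ is an isotropic log-concave vector in $\mathbb R^k$, and $C_0,C_1,C_2$ are universal constants.

**(F1)** If $Z\ge0$ is a concave function of a log-concave vector, then $t\mapsto\mathbb P(Z\ge t)$ is log-concave by Prékopa's theorem. Consequently $\mathbb EZ^2\le2(\mathbb EZ)^2$, and $\mathbb P(Z<t\,\mathbb EZ)\le t$ for $0<t<1$ (Barlow and Proschan 1975).

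**(F2)** If an event $B$ has probability at least $\beta$, then $|\mathbb E[W\mid B]|\le C_0\log(e/\beta)$. This follows from Hölder's inequality with exponent $r=\log(e/\beta)$ and the bound $\|u^\top W\|_r=O(r)$ for unit vectors $u$ (Brazitikos et al. 2014, Chapter 2). If $W$ is Gaussian, Jensen's inequality for $e^{tu^\top W}$ gives the bound $\sqrt{2\log(1/\beta)}$.

**(F3)** For every gauge $\|\cdot\|$, that is, every finite, nonnegative, convex and positively homogeneous function, and for $k\le d$,

$$\mathbb E\|G\|\le C_1\sqrt{\log d}\ \mathbb E\|W\|.$$

This is the comparison theorem of Bizeul and Klartag (2025). The sharp form above is Theorem 1.2 of Bizeul (2026), which uses the third-moment bound of Letwin (2026) and Chen and Klartag (2026). The case $k=1$ follows by adding an independent coordinate that the gauge ignores.

**(F4)** The density of $W$ is at most $C_2^k$. This is the functional form of the slicing theorem of Klartag and Lehec (2025); see Brazitikos et al. (2014) for the equivalence of the two forms.

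## 3 Approximation Guarantees

If the numbers $\pi_{sj}$ and the vectors $m_{sj}$ of an optimal solution were known, one oracle call would solve the problem. We first show that rough guesses suffice, and then that such guesses can be made at random.

Fix a feasible solution $z^*$ and an assignment for it. For $(s,j)\in J$ define

$$F_{sj}(\xi)=h(x^*,y^{*j},\xi)-v_s(\xi),\qquad \bar F_{sj}=\mathbb E_s[F_{sj}\mid P_{sj}],$$

$$D_{sj}=\{\xi\in\Xi_s:F_{sj}(\xi)\le2\bar F_{sj}\}.$$

The function $F_{sj}$ is continuous, convex and nonnegative. Hence $D_{sj}$ is closed and convex, and Markov's inequality gives $\mathbb P_s(D_{sj})\ge\pi_{sj}/2$. Moreover,

$$\sum_{(s,j)\in J}p_s\pi_{sj}\bar F_{sj}=\Phi(z^*)-\mathrm{ws}.\tag{3}$$

**Proposition 1.** *Let $0<\eta<1$. For each $s$ let $(\hat\pi_{s1},\dots,\hat\pi_{sK})$ be a probability vector with $|\hat\pi_{sj}-\pi_{sj}|\le\eta\pi_{sj}$ for all $j$. Let*

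$$q_{sj}\in(1-\eta)m_{sj}+\eta D_{sj}\qquad\text{for all }(s,j)\in J.$$

*If $\hat z$ solves (1) with $R_j=\{s:\hat\pi_{sj}>0\}$ and $c_j=\sum_{s\in R_j}p_s\hat\pi_{sj}q_{sj}$, then*

$$\mathrm{val}(\hat z)-\mathrm{ws}\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\big(\Phi(z^*)-\mathrm{ws}\big).$$

*Proof.* We have $\hat\pi_{sj}>0$ exactly for $(s,j)\in J$, so $z^*$ is feasible in (1). All sums below run over $J$. Since $\sum p_s\hat\pi_{sj}=1$, the objective of (1) equals $\sum p_s\hat\pi_{sj}h(x,y^j,q_{sj})$.

Consider the affine functions

$$\Delta_{sj}(\xi)=h(\hat x,\hat y^j,\xi)-h(x^*,y^{*j},\xi).$$

Since $\hat y^j\in Y_s(\hat x)$, we have $\Delta_{sj}\ge-F_{sj}$ everywhere. Therefore

$$e_{sj}:=\Delta_{sj}(m_{sj})+\bar F_{sj}=\mathbb E_s[\Delta_{sj}+F_{sj}\mid P_{sj}]\ge0.$$

By (3), $\sum p_s\pi_{sj}e_{sj}=\Phi(\hat z)-\mathrm{ws}$.

Write $q_{sj}=(1-\eta)m_{sj}+\eta\zeta$ with $\zeta\in D_{sj}$. Then $\Delta_{sj}(\zeta)\ge-2\bar F_{sj}$, and so

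$$\Delta_{sj}(q_{sj})\ge(1-\eta)(e_{sj}-\bar F_{sj})-2\eta\bar F_{sj}=(1-\eta)e_{sj}-(1+\eta)\bar F_{sj}.$$

Optimality of $\hat z$ gives $\sum p_s\hat\pi_{sj}\Delta_{sj}(q_{sj})\le0$. As $e_{sj}$ and $\bar F_{sj}$ are nonnegative, we may replace $\hat\pi_{sj}$ by $(1-\eta)\pi_{sj}$ and $(1+\eta)\pi_{sj}$, respectively, to obtain

$$(1-\eta)^2\sum p_s\pi_{sj}e_{sj}\le(1+\eta)^2\sum p_s\pi_{sj}\bar F_{sj}.$$

The claim follows from (2) and (3). □

The target set in Proposition 1 is unknown, and its probability under $\mathbb P_s$ can be exponentially small in the dimension. A Gaussian distribution of the right scale nevertheless gives it substantial mass. Put

$$\lambda_0=\frac1{2\pi eC_2^2},\qquad\tau_d=\frac{\sqrt{\lambda_0}}{2C_1\sqrt{\log d}}.$$

**Proposition 2.** *Let $W$ be isotropic and log-concave in $\mathbb R^k$, where $1\le k\le d$. Let $D$ be closed and convex with $\gamma=\mathbb P(W\in D)>0$, and let $a=\mathbb E[W\mid W\in D]$. Then, for $\tau=\tau_d$ and every $u\in\mathbb R^k$,*

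$$\mathbb P(\tau G\in u+D)\ge\frac{\gamma^2}{4}\exp\Big(-\frac{|u+a|^2}{\tau^2}\Big).$$

*If $W$ is Gaussian, the inequality also holds for $\tau=1$.*

*Proof.* Let $\nu=N(-u,\tau^2I)$, so that the left-hand side is $\nu(D)$. It suffices to find a probability measure $Q$ with

$$Q(D)\ge\tfrac12,\qquad\mathrm{KL}(Q\,\|\,\nu)\le\frac{|u+a|^2}{2\tau^2}+\log\frac1\gamma.\tag{4}$$

Indeed, applying the data processing inequality to the indicator of $D$ gives $\mathrm{KL}(Q\|\nu)\ge\frac12\log(1/\nu(D))-\log2$, and the claim follows.

Let $W_D$ be $W$ conditioned on $D$. If $W$ is Gaussian and $\tau=1$, take $Q$ to be the law of $W_D$. Then $\mathrm{KL}(Q\|\nu)=\log(1/\gamma)+a^\top u+|u|^2/2$, so (4) holds.

In general, let $V$ be the covariance of $W_D$, with eigenvalues $\lambda_1,\dots,\lambda_k>0$. Let $V'$ have the same eigenvectors and the eigenvalues $\min\{\lambda_i,\lambda_0\}$. We take

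$$Q=N(a,\tau_0^2V'),\qquad\tau_0=\frac{\tau_d}{\sqrt{\lambda_0}}=\frac1{2C_1\sqrt{\log d}}.$$

*The mass of $D$.* The vector $U=V^{-1/2}(W_D-a)$ is isotropic and log-concave. It takes values in the closed convex set $B=V^{-1/2}(D-a)$, which contains its mean $0$ in the interior. The Minkowski functional $\|\cdot\|_B$ is therefore a gauge with $\|U\|_B\le1$. By (F3), $\mathbb E\|G\|_B\le C_1\sqrt{\log d}$.

The matrix $T=V^{-1/2}V'^{1/2}$ satisfies $TT^\top\preceq I$. Hence $G$ has the law of $TG$ plus an independent centered vector, and Jensen's inequality gives $\mathbb E\|TG\|_B\le\mathbb E\|G\|_B$. By Markov's inequality, $\tau_0TG\in B$ with probability at least $1/2$. This says that $Q(D)\ge1/2$.

*The divergence.* Let $\Lambda=\{i:\lambda_i<\lambda_0\}$ and $r=|\Lambda|$. The formula for two Gaussian distributions gives

$$\mathrm{KL}(Q\|\nu)=\frac{|u+a|^2}{2\tau_d^2}+\frac12\sum_{i\in\Lambda}\Big(\frac{\lambda_i}{\lambda_0}-1+\log\frac{\lambda_0}{\lambda_i}\Big)\le\frac{|u+a|^2}{2\tau_d^2}+\frac12\sum_{i\in\Lambda}\log\frac{\lambda_0}{\lambda_i}.$$

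If $r=0$ we are done. Otherwise, project onto the span of the eigenvectors indexed by $\Lambda$. The projection of $W$ is isotropic and log-concave, so by (F4) its density is at most $C_2^r$. The projection of $W_D$ thus has density at most $C_2^r/\gamma$, and its differential entropy is at least $\log\gamma-r\log C_2$. Among distributions with a given covariance, the Gaussian one has the largest entropy. Hence

$$\log\gamma-r\log C_2\le\frac12\sum_{i\in\Lambda}\log(2\pi e\lambda_i).$$

By the choice of $\lambda_0$, this reads $\frac12\sum_{i\in\Lambda}\log(\lambda_0/\lambda_i)\le\log(1/\gamma)$, which proves (4). □

For $\beta,\eta\in(0,1)$ we define

$$(\tau,b)=\begin{cases}\big(1,\ \sqrt{2\log(2/\beta)}\big)&\text{if every }\mathbb P_s\text{ is Gaussian},\\ \big(\tau_d,\ C_0\log(2e/\beta)\big)&\text{otherwise},\end{cases}\qquad\theta=\frac{\beta^2}{16}\exp\Big(-\frac{b^2}{\eta^2\tau^2}\Big).\tag{5}$$

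**Corollary 1.** *If the assignment is $\beta$-balanced and $(s,j)\in J$, then $q=\mu_s+\eta\tau A_sG$ lies in $(1-\eta)m_{sj}+\eta D_{sj}$ with probability at least $\theta$.*

*Proof.* If $d_s=0$, then $q=\mu_s=m_{sj}$ and $D_{sj}=\{\mu_s\}$. Otherwise write $m_{sj}=\mu_s+A_s\tilde m$ and $D=\{w:\mu_s+A_sw\in D_{sj}\}$. The event in question is $\tau G\in u+D$ with $u=(1-\eta)\tilde m/\eta$.

We have $\mathbb P(W_s\in D)\ge\beta/2$. By (F2), both $\tilde m$ and $a=\mathbb E[W_s\mid W_s\in D]$ have norm at most $b$. Hence $|u+a|\le b/\eta$, and Proposition 2 applies. □

## 4 A perturbation-based method

### 4.1 Removing rarely used policies

Corollary 1 needs a balanced assignment. The next lemma, proved in the Appendix, shows that this restriction costs little.

**Lemma 1.** *Let $z^*$ be optimal and $0<\beta\le1/K$. There is a $\beta$-balanced assignment for $z^*$ with*

$$\Phi(z^*)\le\mathrm{opt}(K)+2K\sqrt\beta\,\sigma.$$

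*If costs are nonnegative, it also satisfies $\Phi(z^*)\le(1+4K^2\sqrt{2K\beta})\,\mathrm{opt}(K)$.*

### 4.2 Algorithm and correctness

**Algorithm 1** (perturb and solve)

INPUT: $\eta,\beta\in(0,1)$ and a sample size $M$.

1. Define $\tau$ and $\theta$ by (5). Set $\Gamma=\lceil1/(\eta\beta)\rceil$, $N=\lceil2((\Gamma+1)/\theta)^{K\ell}\rceil$ and $\mathcal L=\emptyset$.
2. Repeat $N$ times, with all draws independent:
   - For each $s$, draw $(\hat\pi_{s1},\dots,\hat\pi_{sK})$ uniformly from the probability vectors whose entries are multiples of $1/\Gamma$.
   - For each $s$ and $j$, draw $q_{sj}=\mu_s+\eta\tau A_sG_{sj}$ with $G_{sj}$ standard Gaussian.
   - Solve (1) with $R_j=\{s:\hat\pi_{sj}>0\}$ and $c_j=\sum_sp_s\hat\pi_{sj}q_{sj}$. If it is feasible, add the solution to $\mathcal L$.
3. Draw $M$ independent samples from each $\mathbb P_s$. Estimate $\mathrm{val}(z)$ for each $z\in\mathcal L$ by replacing expectations with sample averages.
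4. Return a solution with the smallest estimate.

Steps 1 and 2 use only the first two moments of the cost distributions.

**Proposition 3.** *Fix a feasible solution $z^*$ with a $\beta$-balanced assignment. With probability at least $5/6$, the list $\mathcal L$ contains a solution satisfying the conclusion of Proposition 1.*

*Proof.* For each $s$, we can round every $\pi_{sj}$ up or down to a multiple of $1/\Gamma$ so that the sum remains one. Zero entries stay zero, and the others change by less than $1/\Gamma\le\eta\pi_{sj}$. One trial draws these $\ell$ rounded vectors with probability at least $(\Gamma+1)^{-K\ell}$.

Independently, by Corollary 1, all $q_{sj}$ with $(s,j)\in J$ lie in their target sets with probability at least $\theta^{K\ell}$. All $N$ trials therefore fail with probability at most $e^{-2}<1/6$. □

We will use the elementary bound

$$\Big(\frac{1+\eta}{1-\eta}\Big)^2\le1+\frac{16}3\eta\qquad(0<\eta\le1/8).\tag{6}$$

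**Theorem 1.** *Let $\varepsilon,\delta\in(0,1]$. Run Algorithm 1 with $\eta=\varepsilon/8$, $\beta=(\delta/(8K))^2$ and $M=\lceil96KN/\delta^2\rceil$. With probability at least $2/3$ it returns a feasible solution $z$ with*

$$\mathrm{val}(z)\le\mathrm{opt}(K)+\varepsilon\big(\mathrm{opt}(K)-\mathrm{ws}\big)+\delta\sigma.\tag{7}$$

*The number of oracle calls is*

$$N\le d^{\,O(K\ell\,\varepsilon^{-2}\log^2(2K/\delta))}.$$

*If every $\mathbb P_s$ is Gaussian, then $N\le(2K/\delta)^{O(K\ell\varepsilon^{-2})}$. The remaining work is polynomial in $N$ and $n$.*

*Proof.* The bounds on $N$ follow from (5). Lemma 1 gives a $\beta$-balanced assignment with $\Phi(z^*)\le\mathrm{opt}(K)+\delta\sigma/4$. By Proposition 3 and (6), with probability at least $5/6$ the list contains a solution $z'$ with

$$\mathrm{val}(z')-\mathrm{ws}\le(1+\varepsilon)\big(\mathrm{opt}(K)-\mathrm{ws}\big)+\delta\sigma/2.\tag{8}$$

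It remains to analyze Steps 3 and 4. Fix $y^0\in Y$ and subtract $\xi^\top\phi(y^0)$ from all costs. This shifts all values by a common amount and all estimates by a common amount, so it does not affect any comparison. The variables $V_j=\xi^\top(\phi(y^j)-\phi(y^0))$ have variance at most $\sigma^2$ in each regime. For a minimum over any nonempty set of indices,

$$\operatorname{Var}\big(\min_jV_j\big)\le\mathbb E\big(\min_jV_j-\min_j\mathbb EV_j\big)^2\le\sum_j\operatorname{Var}V_j\le K\sigma^2.\tag{9}$$

Each shifted estimate thus has variance at most $K\sigma^2/M$. By Chebyshev's inequality and a union bound over $\mathcal L$, with probability at least $5/6$ all these estimates have error at most $\delta\sigma/4$. The returned solution then has value at most $\mathrm{val}(z')+\delta\sigma/2$. □

**Remark 1.** Without a first stage, (7) approximates the adaptability gap $\mathrm{opt}(K)-\mathrm{opt}(\infty)$ itself within a factor $1+\varepsilon$, up to the term $\delta\sigma$. The guarantee remains informative when this gap is only a small part of the total cost. Costs may have either sign, so maximization problems are included.

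### 4.3 Nonnegative costs

**Theorem 2.** *Assume that costs are nonnegative, and let $\varepsilon\in(0,1]$. Run Algorithm 1 with $\eta=\varepsilon/40$, $\beta=\varepsilon^2/(3200K^5)$ and $M=\lceil600N/\varepsilon^2\rceil$. With probability at least $2/3$ it returns a feasible solution with*

$$\mathrm{val}(z)\le(1+\varepsilon)\,\mathrm{opt}(K).$$

*It makes $N\le d^{\,O(K\ell\,\varepsilon^{-2}\log^2(2K/\varepsilon))}$ oracle calls, and the remaining work is polynomial in $N$ and $n$.*

*Proof.* Lemma 1 gives $\Phi(z^*)\le(1+\varepsilon/10)\,\mathrm{opt}(K)$. Since $\mathrm{ws}\ge0$, Proposition 3 and (6) show that, with probability at least $5/6$, the list contains a solution of value at most $(1+2\varepsilon/15)\Phi(z^*)$.

The cost of a feasible solution $z$ in a fixed regime is a nonnegative concave function of $\xi$. By (F1), its variance is at most its squared mean. The estimate of $\mathrm{val}(z)$ therefore has variance at most $\mathrm{val}(z)^2/M$. By Chebyshev's inequality, with probability at least $5/6$ all estimates have relative error at most $\varepsilon/10$.

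The resulting approximation factor is at most

$$\frac{(1+2\varepsilon/15)(1+\varepsilon/10)^2}{1-\varepsilon/10}.$$

This expression is convex in $\varepsilon$, equals $1$ at $\varepsilon=0$ and is less than $2$ at $\varepsilon=1$. Hence it is at most $1+\varepsilon$. □

**Remark 2.** The target sets in Proposition 1 lie in the supports $\Xi_s$. We may therefore skip any trial in which some $q_{sj}$ with $\hat\pi_{sj}>0$ falls outside a known superset of $\Xi_s$. For instance, a shortest path problem with nonnegative lengths only needs a solver for nonnegative lengths. With one regime, no first stage and fixed $K$, Theorem 2 is thus a polynomial-time randomized approximation scheme for shortest paths, spanning trees and matchings.

The following example is a variant of the known hardness results for discrete distributions (Buchheim and Pruente 2019). It shows the role of our assumptions.

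**Example 1.** Let the regimes be the vertices of a graph, with equal probabilities, and let $Y$ be the set of orientations of its edges. There is no first stage. In regime $s$, the cost is the number of edges at $s$ that do not point to $s$. This cost is deterministic and affine in the binary encoding of $y$, so (1) is trivial.

A set of vertices has cost zero under a common orientation exactly when it is independent. Hence $\mathrm{opt}(3)=0$ if and only if the graph is 3-colorable, while $\mathrm{ws}=\sigma=0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the running times in Theorems 1 and 2 cannot be made polynomial in $\ell$. Viewing the instance as one regime with a discrete distribution shows that Theorem 2 cannot hold for arbitrary distributions either.

### 4.4 Many policies without a first stage

Without a first stage, the $K$ guesses need not succeed in the same trial. For a finite set $\mathcal Y\subseteq Y$, write $\mathrm{val}(\mathcal Y)=\mathbb E\min_{y\in\mathcal Y}\xi^\top\phi(y)$.

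**Theorem 3.** *Assume that $\ell=1$ and that there is no first stage, so that $Y$ is the feasible set and $f=0$. Let $\varepsilon,\delta\in(0,1]$. With probability at least $2/3$, one can compute a set $\mathcal Y$ of at most $K'=1+\lceil K\log(4\sqrt K/\delta)\rceil$ policies with*

$$\mathrm{val}(\mathcal Y)-\mathrm{opt}(\infty)\le(1+\varepsilon)\big(\mathrm{opt}(K)-\mathrm{opt}(\infty)\big)+\delta\sigma.$$

*This requires solving $d^{\,O(\varepsilon^{-2}\log^2(2K/\delta))}$ deterministic problems, or $(2K/\delta)^{O(\varepsilon^{-2})}$ for Gaussian costs. The remaining work is polynomial in this number and in $n$.*

*Proof.* Take $\eta$, $\beta$ and the assignment as in the proof of Theorem 1. Draw $N'=\lceil\log(6K)/\theta\rceil$ vectors $q=\mu_1+\eta\tau A_1G$, and for each of them put a minimizer of $q^\top\phi(y)$ into a list.

By Corollary 1, with probability at least $5/6$ each of the at most $K$ target sets contains one of these vectors. Problem (1) separates over $j$, so we can apply Proposition 1 with $\hat\pi=\pi$. It shows that the list contains a set $\mathcal Y^*$ of at most $K$ policies satisfying (8).

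We now select policies greedily, as in Nemhauser et al. (1978). Start with $\mathcal Y_0=\{y^0\}$, where $y^0$ minimizes $\mu_1^\top\phi(y)$, and put $e_t=\mathrm{val}(\mathcal Y_t)-\mathrm{val}(\mathcal Y^*)$. The variables $\xi^\top(\phi(y^0)-\phi(y))$ have nonpositive means and variances at most $\sigma^2$. Hence $e_0\le\sqrt K\sigma$. For every $t$, a pointwise comparison gives

$$e_t\le\sum_{y\in\mathcal Y^*}\big(\mathrm{val}(\mathcal Y_t)-\mathrm{val}(\mathcal Y_t\cup\{y\})\big).$$

If step $t+1$ adds a member of the list that is best up to an error of $\delta\sigma/(4K)$, then

$$e_{t+1}\le(1-1/K)\,e_t+\delta\sigma/(4K).$$

After $K'-1$ such steps the excess is at most $\delta\sigma/2$. By (9) with $K'$ in place of $K$, and by Chebyshev's inequality, $\lceil384K^2K'^2N'/\delta^2\rceil$ fresh samples per step give this accuracy in all steps with probability at least $5/6$. □

## 5 Lower bounds

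In this section $\ell=1$, $\phi$ is the identity and $f$ is constant. The algorithm knows $f$ and the distribution of $\xi$. It learns about $X$ and $Y(\cdot)$ through two kinds of calls:

1. Given any finite number of vectors $c_t$, obtain a minimizer of $\sum_tc_t^\top y^t$ subject to $x\in X$ and $y^t\in Y(x)$ for all $t$.
2. Name a decision $x$, and learn whether $x\in X$ and, if so, the set $Y(x)$.

These calls include the ones used by Algorithm 1. The first kind solves extensive formulations with any number of scenarios.

Both proofs start from a base instance and add one random first-stage decision $x^*$. A call *exposes* $x^*$ if it names $x^*$, or if $x^*$ is strictly better for that call than every base decision. Any other call is answered as in the base instance.

**Lemma 2.** *Suppose that every fixed call exposes $x^*$ with probability at most $\varrho$. Then an algorithm that outputs $x^*$ with probability at least $2/3$ makes at least $2/(3\varrho)-1$ calls in the worst case.*

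*Proof.* Count the output as a final call of the second kind, and fix the random choices of the algorithm. Until $x^*$ is exposed, the algorithm makes the same calls as on the base instance. These calls do not depend on $x^*$, so a union bound proves the claim. □

### 5.1 The exponent

**Theorem 4.** *There is a universal constant $c_*>0$ with the following property. Let $K\ge2$, $0<\varepsilon\le c_*$ and $n\ge(K/\varepsilon)^{1/c_*}$. Consider instances with nonnegative costs whose $n$ coefficients are independent and uniform or exponential. Any algorithm that finds a $(1+\varepsilon)$-approximate solution with probability at least $2/3$ on all such instances makes at least $n^{c_*K/\varepsilon^2}$ calls in the worst case.*

*Proof.* Put

$$L=\lfloor K/2\rfloor,\quad r=\lfloor(24\varepsilon)^{-2}\rfloor,\quad\alpha=1/900,\quad k=4r/\alpha,\quad n'=n-L.$$

Then $2L\le K\le3L$. For small $c_*$ we have $r\ge1$, $n'\ge\sqrt n$ and $n'\ge(2^{1/\alpha}kL)^2$.

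*The instances.* Let $\xi=(E,U)$, where $E_1,\dots,E_L$ are standard exponential and $U_1,\dots,U_{n'}$ are uniform on $[-1,1]$, all independent. Let $f\equiv3r$. Policies have the form $(Lr\,e_j,w)$, where $e_j$ is the $j$-th unit vector of $\mathbb R^L$ and $\|w\|_1\le3r$. We call $j$ the *type* of the policy. Its cost is $3r+LrE_j+U^\top w\ge0$.

A base decision is a tuple $(H_1,\dots,H_L)$ of subsets of $\{1,\dots,n'\}$ with $|H_j|\le r$ and $\sum_j|H_j|\le\alpha Lr$. Its policies of type $j$ have $w=w'+w''$, where $w'\in[-1,1]^{n'}$ is supported on $H_j$ and

$$w''\in B:=\{w:\|w\|_1\le2r,\ \|w\|_\infty\le2r/k\}.$$

Note that $|w''|^2\le4r^2/k=\alpha r$.

The additional decision is a uniformly random tuple $x^*=(T_1,\dots,T_L)$ of disjoint $r$-element subsets of $\{1,\dots,n'\}$. Its policies are $(Lr\,e_j,\pm\mathbf 1_{T_j})$ for $j=1,\dots,L$. Write $T=\bigcup_jT_j$.

*The value of $x^*$.* Prepare all $2L$ policies. Use the type with the smallest $E_j$, and the better sign. We have $\mathbb E\min_jE_j=1/L$. The variable $Z=U^\top\mathbf 1_{T_j}$ satisfies $\mathbb EZ^2=r/3$ and $\mathbb EZ^4\le3(r/3)^2$. By Hölder's inequality, $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt r/3$. Hence

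$$\mathrm{opt}(K)\le4r-\sqrt r/3.$$

*The value of a base decision.* Consider a base decision with $k_j$ feasible policies of type $j$, where $\sum_jk_j\le K$. Let $g_j\in[0,3r]$ be the maximum of $0$ and of $-U^\top w$ over these policies. Bounding the maximum by the root of the sum of squares gives

$$\mathbb Eg_j\le\sqrt{k_j/3}\,\big(\sqrt{|H_j|}+\sqrt{\alpha r}\big).$$

By the Cauchy–Schwarz inequality, $\bar g=\frac1L\sum_jg_j$ satisfies $\mathbb E\bar g\le2\sqrt{\alpha r}=\sqrt r/15$.

The cost of the solution is at least $3r+\Theta$, where $\Theta=\min_j(LrE_j-g_j)$. Condition on $U$. For $t\ge0$ we have $\mathbb P(\Theta>t)=e^{-(t+\bar g)/r}$, so $\mathbb E\Theta^+=re^{-\bar g/r}\ge r-\bar g$. Also,

$$\mathbb E\Theta^-\le\sum_j\mathbb E(g_j-LrE_j)^+\le\sum_j\frac{g_j^2}{2Lr}\le\frac32\bar g.$$

The value of the solution is therefore at least $4r-\frac52\mathbb E\bar g\ge4r-\sqrt r/6$. Since $4\varepsilon r\le\sqrt r/6$, this exceeds $(1+\varepsilon)\,\mathrm{opt}(K)$. A successful algorithm must thus output $x^*$.

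*Exposure.* Fix a call of the first kind. Let $q_t$ consist of the last $n'$ coordinates of $c_t$, and let $\vartheta_t$ be the average of the $k$ largest numbers $|q_{ti}|$. Then $\min_{w\in B}q_t^\top w=-2r\vartheta_t$. Put

$$\vartheta=\sum_t\vartheta_t,\qquad a_i=\sum_t(|q_{ti}|-\vartheta_t)^+,\qquad H=\{i:a_i>\vartheta/L\}.$$

Only the $k$ largest numbers $|q_{ti}|$ can exceed $\vartheta_t$, and they sum to $k\vartheta_t$. Hence $\sum_ia_i\le k\vartheta$ and $|H|\le kL$.

Suppose that $|H\cap T|\le\alpha Lr$. Then $H_j=H\cap T_j$ defines a base decision. Given a solution of the call that uses $x^*$, replace each $y^t$ by the best policy of the same type $j$ under this base decision. The term $q_t^\top w$ was at least

$$-\sum_{i\in H_j}|q_{ti}|-r\vartheta_t-\sum_{i\in T\setminus H}(|q_{ti}|-\vartheta_t)^+,$$

and it becomes $-\sum_{i\in H_j}|q_{ti}|-2r\vartheta_t$. Summing over $t$, the objective increases by at most

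$$\sum_{i\in T\setminus H}a_i-r\vartheta\le Lr\cdot\frac\vartheta L-r\vartheta=0.$$

So the call does not expose $x^*$. Since $H$ depends only on the call, the probability of exposure is at most

$$\mathbb P(|H\cap T|>\alpha Lr)\le2^{Lr}\Big(\frac{kL}{n'}\Big)^{\alpha Lr}\le(n')^{-\alpha Lr/2}=:\varrho.$$

A call of the second kind names $x^*$ with probability at most $\binom{n'}{Lr}^{-1}\le(Lr/n')^{Lr}\le\varrho$. Since $Lr=\Omega(K/\varepsilon^2)$ and $n'\ge\sqrt n$, Lemma 2 completes the proof. □

**Remark 3.** In these instances $\sigma\le4Lr$ and $\mathrm{opt}(K)\ge2r$, so $\sigma\le K\,\mathrm{opt}(K)$. Guarantee (7) with $\delta=\varepsilon/K$ then gives a $(1+2\varepsilon)$-approximation. The lower bound therefore applies to Theorem 1 as well.

### 5.2 The benchmark

One might hope to replace $\mathrm{ws}$ in (7) by $\mathrm{opt}(\infty)$. With a first stage this requires exponentially many calls, even for a large constant factor.

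**Theorem 5.** *Let $K=2$, let $\xi$ be standard Gaussian in $\mathbb R^n$, and fix $\kappa\ge1$. Any algorithm that, on all such instances and with probability at least $2/3$, finds a solution with*

$$\mathrm{val}(z)-\mathrm{opt}(\infty)\le\kappa\big(\mathrm{opt}(2)-\mathrm{opt}(\infty)\big)+\sigma/20$$

*makes $\exp(\Omega(n/\kappa^2))$ calls in the worst case as $n\to\infty$.*

*Proof.* Let $f=0$ and let $Y$ be the Euclidean unit ball, so that $\sigma=2$. Put $a=\sqrt{2/\pi}$, $\gamma=1/(4\kappa)$ and $\rho=(1+\gamma)a/\mathbb E|\xi|$. For large $n$ we have $\rho\le1/2$.

The base decisions are the vectors $x$ with $|x|\le1/2$, for which $Y(x)=\{x,-x\}$, and one further decision $x^\circ$ with $Y(x^\circ)=\rho Y$. The additional decision $x^*$ is uniform on the unit sphere, with $Y(x^*)=\{x^*,-x^*\}$.

Two feasible policies $y^1,y^2$ have value $-a|y^1-y^2|/2$. Hence $\mathrm{opt}(2)=-a$, and every solution with a base decision has value at least $-a/2$. Also $\mathrm{opt}(\infty)=-(1+\gamma)a$, attained by $x^\circ$. The guarantee requires $\mathrm{val}(z)\le-3a/4+1/10<-a/2$, so the algorithm must output $x^*$.

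A call of the second kind names $x^*$ with probability zero. For a call of the first kind, put $\psi(u)=\sum_t|c_t^\top u|$. Let $\bar\psi$ and $\psi_{\max}$ be the mean and the maximum of $\psi$ on the unit sphere, so that $\bar\psi=a\sum_t|c_t|/\mathbb E|\xi|$.

In this call, $x^*$ achieves $-\psi(x^*)$ and $x^\circ$ achieves $-(1+\gamma)\bar\psi$. The best remaining base decision achieves $-\psi_{\max}/2$. Exposure therefore implies

$$\psi(x^*)-\bar\psi>\frac{\gamma}{1+\gamma}\,\psi(x^*)\ge\frac\gamma4\,\psi_{\max}.$$

The function $\psi$ is Lipschitz with constant $\psi_{\max}$. By concentration on the sphere (Ledoux and Talagrand 1991), this event has probability at most $2\exp(-\Omega(\gamma^2n))$. Lemma 2 completes the proof. □

## 6 Conclusions

For log-concave costs and a fixed number of policies and regimes, two-stage stochastic K-adaptability can be approximated with polynomially many partition induced problems. No list of scenarios has to be partitioned. With one regime and nonnegative costs, the exponent of the oracle complexity is $K/\varepsilon^2$ up to logarithmic factors. The lower bound persists when fully adaptive problems can be solved in a single call, so limiting the number of policies adds a difficulty of its own.

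The results have clear limits. The worst-case bounds are too large for direct use, and we have not tested the method with fewer trials. Constraint uncertainty enters only through the regimes, and their number appears in the exponent. It remains open whether continuous constraint uncertainty admits a comparable scheme, and whether the logarithmic gap between Theorems 2 and 4 can be closed.

## References

R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, 1975.

D. Bergman, C. Cardonha, J. Imbrogno, and L. Lozano. Optimizing the expected maximum of two linear functions defined on a multivariate Gaussian distribution. *INFORMS Journal on Computing*, 35(2), 2023.

D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55(12):2751–2766, 2010.

J. R. Birge and F. Louveaux. *Introduction to Stochastic Programming.* Springer, 1997.

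P. Bizeul. Optimal MM* bounds for convex bodies. arXiv:2607.29458, 2026.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies.* American Mathematical Society, 2014.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105, 2001.

C. Buchheim and J. Pruente. K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European Journal of Operational Research*, 277(3):953–963, 2019.

Y. Chen and B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307, 2026.

A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

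F. Donnini, M. De Santis, and J. Kurtz. K-adaptability for two-stage stochastic optimization. Preprint.

M. Drygala, S. Lattanzi, A. Maggiori, M. Stouras, O. Svensson, and S. Vassilvitskii. Data-driven solution portfolios. In *Innovations in Theoretical Computer Science*, 2025.

G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. K-adaptability in two-stage robust binary programming. *Operations Research*, 63(4):877–891, 2015.

B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35:1147–1168, 2025.

J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. *Journal of the ACM*, 51(2):263–280, 2004.

A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *Journal of the ACM*, 57(2), 2010.

J. Kurtz. Approximation guarantees for min-max-min robust optimization and k-adaptability under objective uncertainty. *SIAM Journal on Optimization*, 34(2):2121–2149, 2024.

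M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.

E. Malaguti, M. Monaci, and J. Pruente. K-adaptability in stochastic optimization. *Mathematical Programming*, 196(1):567–595, 2022.

A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. Hitting the high notes: subset selection for maximizing expected order statistics. arXiv:2012.07935, 2020.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

Z. Rezaei, N. Wei, and E. Han. Scalable finite adaptability via polyhedral partition and learning. arXiv:2606.06927, 2026.

A. Subramanyam, C. E. Gounaris, and W. Wiesemann. K-adaptability in two-stage mixed-integer robust optimization. *Mathematical Programming Computation*, 12:193–224, 2020.

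## A Proof of Lemma 1

Start with the assignment that sends each $\xi$ to the cheapest feasible policy of $z^*$, breaking ties by index. For this assignment, $\Phi(z^*)=\mathrm{opt}(K)$.

In each regime $s$, choose $i$ with $\pi_{si}\ge1/K$ and merge every set $P_{sj}$ with $\pi_{sj}<\beta$ into $P_{si}$. The new assignment is $\beta$-balanced. We bound the increase in expected cost in regime $s$; below, $P_{sj}$ and $\pi_{sj}$ refer to the original assignment.

For a merged set with $\pi_{sj}>0$, put $V=\xi^\top(\phi(y^{*i})-\phi(y^{*j}))$. For every event $B$ of positive probability, the Cauchy–Schwarz inequality gives

$$|\mathbb E_s[V\mid B]-\mathbb E_sV|\le\sigma/\sqrt{\mathbb P_s(B)}.$$

Since $V\le0$ on $P_{si}$, it follows that $\mathbb E_sV\le\sqrt K\sigma$. Merging $P_{sj}$ therefore increases the expected cost by

$$\mathbb E_s[V\mathbf 1_{P_{sj}}]\le\pi_{sj}\sqrt K\sigma+\sqrt{\pi_{sj}}\,\sigma\le2\sqrt\beta\,\sigma,$$

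where we used $\beta\le1/K$. Summing over $j$ and averaging over $s$ proves the first bound.

Now suppose that costs are nonnegative. Let $Z=h(x^*,y^{*i},\xi)$, and let $B$ be the union of the merged sets, so that $\mathbb P_s(B)\le K\beta$. By the Cauchy–Schwarz inequality and (F1), the increase is at most

$$\mathbb E_s[Z\mathbf 1_B]\le\sqrt{2K\beta}\ \mathbb E_sZ.$$

Again by (F1), the event $Z<\mathbb E_sZ/(2K)$ has probability at most $1/(2K)$. Since $\pi_{si}\ge1/K$, we get

$$\mathbb E_s[Z\mathbf 1_{P_{si}}]\ge\frac{\mathbb E_sZ}{4K^2}.$$

The left-hand side is at most the expected cost of $z^*$ in regime $s$. Hence the increase is at most $4K^2\sqrt{2K\beta}$ times that cost, and averaging over $s$ proves the second bound. □
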